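\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\tg}{\mathfrak t}
\newcommand{\bt}{\bar{\mathfrak t}}
\newcommand{\bu}{\mathbf u}
\newcommand{\step}[2]{\smallbreak\noindent\textbf{Step #1} \textit{(#2)}.}

\numberwithin{equation}{section}

\title[Optimality in discrete-time distribution steering]{A necessary and sufficient condition for discrete-time distribution steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{distribution steering, discrete time, Markov policy, Pontryagin principle, one-to-one selection}
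\subjclass[2020]{49K45, 93C55, 93E20, 28B20}

\begin{document}

\begin{abstract}
We consider steering a deterministic discrete-time system by Borel Markov feedback so that the terminal state is closest in mean square to a prescribed function of the random initial state. For a connected control set and dynamics that are continuous in the state and in the control separately, we determine the optimal value and characterize the optimal policies. None of these hypotheses can be dropped. For differentiable dynamics, the characterization implies the first-order condition of Dom\'inguez Corella and Gonz\'alez-S\'anchez, as well as a Pontryagin principle that requires no regularity of the policy.
\end{abstract}

\maketitle

\section{Introduction}

In distribution steering, one feedback law has to move a whole population of initial states toward a desired configuration. When every initial state has its own destination, the trajectories cannot be optimized one at a time. Two trajectories that meet receive the same controls from then on, whatever their destinations are.

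\smallbreak
The model studied here was proposed by Dom\'inguez Corella and Gonz\'alez-S\'anchez \cite{DG}. A random vector $x_0$ evolves according to
\[
x_{t+1}=f_t\big(x_t,\varphi_t(x_t)\big),\qquad t=0,\dots,T-1,
\]
and the Borel feedbacks $\varphi_t:\R^n\to U$ are chosen to minimize
\begin{equation}\label{loss}
\frac12\,\E|x_T-\tg(x_0)|^2
\end{equation}
for a given square-integrable transport map $\tg$. Their main result \cite[Theorem 2.2]{DG}, which builds on the closed-loop maximum principle of \cite{DH}, is a first-order necessary condition. It assumes that $U$ is convex, that the dynamics grow at most linearly, and that both the dynamics and the optimal policy have uniformly continuous derivatives. The condition is not sufficient, even for $x_{t+1}=x_t+u_t$; see Section \ref{ex1}.

\smallbreak
We give a condition that is necessary and sufficient for a Borel policy of finite cost to be optimal, and a formula for the optimal value. We assume only that $U$ is connected and that each $f_t$ is separately continuous. For each initial state, consider the last time before $T$ at which just one state is reachable, together with that state. Let $\bt$ be the conditional expectation of $\tg(x_0)$ given this pair. Theorem \ref{main} says that optimality holds exactly when $x_T$ is almost surely a nearest point to $\bt$ in the set reachable from $x_0$. Thus the feedback problem is governed by a family of deterministic problems in finite dimension. For differentiable dynamics, we deduce a Pontryagin principle for arbitrary Borel optimal policies, which is also sufficient when the dynamics are affine, $U$ is convex and the cost is finite. We also recover \cite[Theorem 2.2]{DG} under weaker hypotheses. Like \cite{DG}, we treat a terminal loss and a system without process noise.

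\smallbreak
Several other formulations of steering in discrete time have been analyzed. Elamvazhuthi, Grover and Berman \cite{EGB} transport measures through nonlinear systems by randomized feedback. Terpin, Lanzetti and D\"orfler \cite{TLD} reduce dynamic programming over probability measures to deterministic dynamic programming and an optimal transport problem. Their reduction resembles ours, but they allow randomized inputs and leave the assignment of destinations free, so trajectories that meet do not conflict. Ito and Kashima \cite{IK} study maximum-entropy steering of nonlinear systems, and Kumagai and Oguri \cite{KO} compare Markov and history-dependent affine policies in covariance steering. For Pontryagin principles over Wasserstein spaces in continuous time, see \cite{BR,UT}.

\smallbreak
Since \eqref{loss} involves $x_0$ while $\varphi_t$ sees only $x_t$, the information pattern is nonclassical, as in Witsenhausen's example \cite{W}. Our proof stores information in the state. The idea of signaling at arbitrarily small cost through a continuous variable is due to Bismut \cite{B} and to Sandell and Athans \cite{SA}, who embed observations in control actions that are seen by the other controllers. A related fact is the density of Markov processes in the adapted Wasserstein space \cite{BBP}. In those settings, the variable carrying the message can be perturbed freely. Here the message must pass through dynamics that may be constant on open sets, or independent of the control, and small perturbations of a trajectory need not suffice. We use connectedness to reroute trajectories (Lemma \ref{avoid}). We then separate them at all times at once (Lemma \ref{select}), by a simultaneous version of the one-to-one selection theorems of Mauldin \cite{M} and of Graf and Mauldin \cite{GM}.

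\smallbreak
Section 2 contains the model, the results and the examples. All proofs are collected in Section 3.

\smallbreak
{\sc Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\xi\|=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$, and $\dist(y,C)=\inf_{x\in C}|x-y|$. The image of a measure $\nu$ under a map $g$ is $g_\#\nu$. For any set $C\subset\R^d$ and $\hat x\in C$, the regular normal cone is
\[
N_C(\hat x):=\big\{y\in\R^d:\ \langle y,x-\hat x\rangle\le o(|x-\hat x|)\ \text{ as } x\to\hat x,\ x\in C\big\}.
\]
For convex $C$, it is the normal cone of convex analysis. If a function $c$ is differentiable at $\hat x$ and attains its minimum over $C$ there, then $0\in\nabla c(\hat x)+N_C(\hat x)$; we call this Fermat's rule. Differentiability is always meant in the sense of Fr\'echet.

\section{Problem formulation and results}

\subsection{The model}
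Fix a horizon $T\ge1$, a nonempty Borel set $U\subset\R^m$, and Borel maps $f_t:\R^n\times U\to\R^n$ for $0\le t\le T-1$. Let $x_0$ be a random vector in $\R^n$ with an arbitrary law $\mu$, and let $\tg:\R^n\to\R^n$ be a Borel map with $\|\tg(x_0)\|<\infty$.

\smallbreak
We write $\Phi$ for the set of \textit{Markov policies}, that is, of families $\varphi=\{\varphi_t\}_{t=0}^{T-1}$ of Borel maps $\varphi_t:\R^n\to U$. A policy generates the states $x_0^\varphi=x_0$ and $x_{t+1}^\varphi=f_t(x_t^\varphi,\varphi_t(x_t^\varphi))$. The problem is
\[
(\mathcal P)\qquad \min_{\varphi\in\Phi}\J(\varphi),\qquad \J(\varphi):=\frac12\,\E|x_T^\varphi-\tg(x_0)|^2,
\]
and we call $\hat\varphi$ \textit{optimal} if $\J(\hat\varphi)=\inf_\Phi\J<\infty$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] The set $U$ is connected.
\item[(H2)] The map $f_t(x,\cdot)$ is continuous on $U$ for all $t$ and $x$.
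\item[(H3)] The map $f_t(\cdot,u)$ is continuous on $\R^n$ for all $t$ and $u$.
\end{itemize}

For $\bu=(u_0,\dots,u_{T-1})\in U^T$, define the open-loop trajectory that starts from $x$ at time $t$ by
\[
X_{t,t}(x,\bu):=x,\qquad X_{t,s+1}(x,\bu):=f_s\big(X_{t,s}(x,\bu),u_s\big)\quad (t\le s\le T-1).
\]
The reachable sets are $R_{t,s}(x):=\{X_{t,s}(x,\bu):\bu\in U^T\}$, and we abbreviate $R(x):=R_{0,T}(x)$. Put
\[
\tau(x):=\max\big\{s\in\{0,\dots,T-1\}:\ R_{0,s}(x)\text{ is a singleton}\big\},
\]
which is well defined because $R_{0,0}(x)=\{x\}$. Let $b(x)$ be the only element of $R_{0,\tau(x)}(x)$. We call
\[
\kappa(x):=\big(\tau(x),b(x)\big)
\]
the \textit{last bottleneck} of $x$. Under (H3), the maps $\kappa$ and $(x,y)\mapsto\dist(y,R(x))$ are Borel; see Section \ref{prelim}.

\smallbreak
No policy can separate two initial states with the same last bottleneck. Up to an arbitrarily small error, this and reachability are the only restrictions on the terminal state.

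\begin{proposition}\label{realize}
Assume \textup{(H1)--(H3)}.
\begin{enumerate}
\item[(a)] For every $\varphi\in\Phi$, the state $x_T^\varphi$ lies in $R(x_0)$ and is a Borel function of $\kappa(x_0)$.
\item[(b)] Let $\xi$ be an $\R^n$-valued Borel function of $\kappa(x_0)$, and let $\varepsilon>0$. Then some $\varphi\in\Phi$ satisfies
\[
|x_T^\varphi-\xi|^2\le\dist\big(\xi,R(x_0)\big)^2+\varepsilon\quad\text{almost surely}.
\]
\end{enumerate}
\end{proposition}

\subsection{A global variational principle}
Define the \textit{effective target}
\[
\bt:=\E\big[\tg(x_0)\,\big|\,\kappa(x_0)\big].
\]
It is determined by the data of the problem and does not depend on a policy.

\begin{theorem}\label{main}
Assume \textup{(H1)--(H3)}.
\begin{enumerate}
\item[(a)] The value of problem $(\mathcal P)$, finite or not, is
\begin{equation}\label{value}
\inf_{\varphi\in\Phi}\J(\varphi)=\frac12\,\E|\tg(x_0)-\bt|^2+\frac12\,\E\Big[\dist\big(\bt,R(x_0)\big)^2\Big].
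\end{equation}
\item[(b)] A policy $\hat\varphi\in\Phi$ with $\J(\hat\varphi)<\infty$ is optimal if and only if, almost surely,
\begin{equation}\label{global}
|x_T^{\hat\varphi}-\bt|\le|X_{0,T}(x_0,\bu)-\bt|\qquad\forall\,\bu\in U^T.
\end{equation}
\end{enumerate}
\end{theorem}

The first term in \eqref{value} is the cost of the information destroyed by the dynamics, and the second is the cost of limited reachability. If $f_t(x,\cdot)$ is nonconstant for all $x$ and all $t\le T-2$, then $\kappa(x)=(0,x)$ and $\bt=\tg(x_0)$. In that case, a policy of finite cost is optimal exactly when almost every trajectory is globally optimal for its own open-loop problem.

\smallbreak
We turn to first-order conditions. We say that the dynamics are differentiable if each $f_t$ is defined and differentiable on $\R^n\times\R^m$. Given $\hat\varphi\in\Phi$, we then write
\[
\hat x_t:=x_t^{\hat\varphi},\qquad \hat u_t:=\hat\varphi_t(\hat x_t),\qquad A_t:=\frac{\partial f_t}{\partial x}(\hat x_t,\hat u_t),\qquad B_t:=\frac{\partial f_t}{\partial u}(\hat x_t,\hat u_t).
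\]

\begin{corollary}\label{pmp}
Suppose that $U$ is connected and the dynamics are differentiable. For $\hat\varphi\in\Phi$, set
\[
P_T:=\hat x_T-\bt,\qquad P_t:=A_t^\top P_{t+1}\quad(1\le t\le T-1).
\]
If $\hat\varphi$ is optimal, then almost surely, for $0\le t\le T-1$,
\begin{align}
0&\in B_t^\top P_{t+1}+N_U(\hat u_t),\label{pmp1}\\
0&\in P_{t+1}+N_{f_t(\hat x_t,U)}(\hat x_{t+1}).\label{pmp2}
\end{align}
Conversely, suppose that $U$ is convex, each $f_t$ is affine and $\J(\hat\varphi)<\infty$. If \eqref{pmp1} holds almost surely for every $t$, then $\hat\varphi$ is optimal.
\end{corollary}

When $f_t(\hat x_t,U)$ is convex, \eqref{pmp2} says that $\hat u_t$ minimizes the Hamiltonian $\langle P_{t+1},f_t(\hat x_t,\cdot)\rangle$ over $U$. The principle can also be written with adjoint variables conditioned on the states, as in \cite{DG}.

\begin{corollary}\label{cond}
Suppose that $U$ is connected, the dynamics are differentiable and $\hat\varphi\in\Phi$ is optimal. Choose matrices $M_s$ in either of two ways:
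\begin{itemize}
\item[(i)] $M_s:=A_s$ for all $s$;
\item[(ii)] $M_s:=A_s+B_s\frac{\partial\hat\varphi_s}{\partial x}(\hat x_s)$ for all $s$, provided that every $\hat\varphi_s$ is differentiable.
\end{itemize}
For $1\le t\le T$, set $p_t:=M_t^\top\cdots M_{T-1}^\top\,\E[\hat x_T-\tg(x_0)\,|\,\hat x_{t-1}]$, where an empty product is the identity. Then, almost surely, $p_T=\hat x_T-\E[\tg(x_0)\,|\,\hat x_{T-1}]$ and
\begin{align}
&\E[p_t\,|\,\hat x_t]=A_t^\top p_{t+1} &&(1\le t\le T-1),\label{cond1}\\
&0\in B_t^\top p_{t+1}+N_U(\hat u_t) &&(0\le t\le T-1).\label{cond2}
\end{align}
\end{corollary}

In \eqref{cond1}, $p_t$ is an integrable vector multiplied by a matrix that is a Borel function of $\hat x_t$. Its conditional expectation is defined by factoring out this matrix, which agrees with the usual definition when $p_t$ is integrable. Case (ii) contains \cite[Theorem 2.2]{DG}, with connectedness in place of convexity and without the growth and uniform continuity assumptions. Case (i) applies to every Borel optimal policy.

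\subsection{Smooth policies}
The policies in Proposition \ref{realize} come from a category argument and may be very irregular. Under the assumptions that \cite{DG} places on the data, however, smooth policies give the same value. Let $\Phi^\infty$ be the set of policies whose components are of class $C^\infty$ and constant outside a compact set.

\begin{proposition}\label{smooth}
Suppose that $U$ is convex, $\|x_0\|<\infty$, and each $f_t$ is continuous and satisfies $|f_t(x,u)|\le L(1+|x|+|u|)$ on $\R^n\times U$ for some $L>0$. Then $\inf_{\Phi^\infty}\J=\inf_\Phi\J<\infty$.
\end{proposition}

Under these assumptions, Theorem \ref{main} and its corollaries therefore remain valid if the minimization is restricted to any class of policies containing $\Phi^\infty$.

\subsection{Three examples}
The state is scalar in all of them.

\subsubsection{A stationary policy that is not optimal}\label{ex1}
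Take $T=2$, $U=\R$, $f_t(x,u)=x+u$, $x_0\sim\mathcal N(0,1)$ and $\tg(x)=x$. The policy $\hat\varphi_0(x)=\hat\varphi_1(x)=-x$ gives $\hat x_1=\hat x_2=0$ and $p_1=p_2=0$. It thus satisfies all the conclusions of \cite[Theorem 2.2]{DG}. Its cost is $1/2$, whereas the zero policy has cost $0$. Corollary \ref{pmp} rejects it, because $P_1=P_2=-x_0$ violates \eqref{pmp1}.

\subsubsection{Folding an interval}
Let $x_0$ be uniform on $[-1,1]$, and take $T=2$, $U=[-1,1]$, $\tg(x)=x$ and
\[
f_0(x,u)=x^2+\delta(x)u,\qquad f_1(x,u)=u,
\]
where $\delta$ is continuous. Then $R(x)=[-1,1]$, so each particle can reach its target by an open-loop control. We have $\kappa(x)=(0,x)$ if $\delta(x)\ne0$, and $\kappa(x)=(1,x^2)$ otherwise. Let $S:=\{x\in[-1,1]:\delta(x)=\delta(-x)=0\}$. The effective target equals $0$ on $\{x_0\in S\}$ and $x_0$ elsewhere, and \eqref{value} gives
\[
\inf_\Phi\J=\frac14\int_S x^2\,dx.
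\]
The value depends on the zeros of $\delta$ and not on its size.

\subsubsection{Exchanging two particles}
Let $x_0=\pm1$ with equal probabilities and let $\tg(x)=-x$. In each variant below, $\tau(\pm1)=0$ and both targets are reachable, so the right-hand side of \eqref{value} is zero.

\smallbreak
Let $U$ be \textit{any} disconnected Borel set. Choose a continuous surjection $\chi:U\to\{-1,1\}$, and take $T=2$ and $f_t(x,u)=x+\chi(u)$. A particle can reach its target only by visiting $0$ at time $1$, so no policy brings both particles to their targets. Since terminal states are odd integers, $\J\ge1$. Equality holds when both particles are sent to $0$ at time $1$. Hence both parts of Theorem \ref{main} fail. Connectedness is therefore the exact condition on $U$ under which the theorem holds for all separately continuous dynamics on $\R^n\times U$. The same construction with $U=[-1,1]$ and a Borel surjection $\chi$ shows that (H2) cannot be dropped.

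\smallbreak
To see that (H3) cannot be dropped, take $T=3$, $U=[-1,1]$ and $f_0(x,u)=f_2(x,u)=x+u$. Let $f_1(x,u)=0$ for $|x|\le1$, and $f_1(x,u)=2\sign x$ otherwise. If both particles are at $0$ at time $2$, then $\J\ge1/2$, with equality when the last control is $0$. If not, one of them misses its target by at least $2$, and $\J\ge1$. Again both parts of the theorem fail.

\smallbreak
Finally, take $T=2$, $U=[-1,1]$ and $f_t(x,u)=x+u$. Now (H1)--(H3) hold and the value is $0$. Zero cost would still force both particles through $0$ at time $1$. Thus the infimum in \eqref{value} need not be attained.

\section{Proofs}

\subsection{Preliminaries and two lemmas}\label{prelim}
Fix $u_*\in U$ and put $\bu_*:=(u_*,\dots,u_*)$. Under (H3), each map $X_{t,s}(\cdot,\bu)$ is continuous. The set of $x$ for which $R_{t,s}(x)$ is not a singleton is then open, being the union of the sets $\{x:X_{t,s}(x,\bu)\ne X_{t,s}(x,\bu')\}$ over $\bu,\bu'\in U^T$. It follows that $\tau$ and $b(x)=X_{0,\tau(x)}(x,\bu_*)$ are Borel, and that the sets
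\[
D_t:=\big\{x\in\R^n:\ R_{t,s}(x)\text{ has at least two points whenever } t<s\le T-1\big\}
\]
are open. In particular, $D_{T-1}=\R^n$. The function $(x,y)\mapsto\dist(y,R_{t,T}(x))$ is an infimum of continuous functions, so it is upper semicontinuous and hence Borel. Every trajectory from $x$ is at $b(x)$ at time $\tau(x)$. This and the maximality of $\tau(x)$ give
\begin{equation}\label{restart}
R_{0,s}(x)=R_{\tau(x),s}\big(b(x)\big)\quad\text{for } s\ge\tau(x),\qquad\text{and}\qquad b(x)\in D_{\tau(x)}.
\end{equation}

We use three classical results on Borel sets, for which we refer to \cite{K}. A standard Borel space is a Borel subset of a Polish space, with its Borel $\sigma$-algebra.
\begin{itemize}
\item[(K1)] If $g$ is a Borel map from a standard Borel space $\Gamma$ to a Polish space, then $\Gamma$ has a Polish topology that generates its Borel sets and makes $g$ continuous \cite[13.4 and 13.11]{K}.
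\item[(K2)] Let $Z,Y$ be standard Borel spaces, $\nu$ a probability measure on $Z$, and $W\subset Z\times Y$ a Borel set whose projection is $Z$. Then there is a Borel map $w:Z\to Y$ with $(z,w(z))\in W$ for $\nu$-almost every $z$ (Jankov--von Neumann; \cite[18.1 and 21.10]{K}).
\item[(K3)] An injective Borel map between standard Borel spaces has a Borel range and a Borel inverse (Lusin--Souslin; \cite[15.2]{K}).
\end{itemize}

The first lemma shows that, after the last bottleneck, forbidding countably many intermediate states does not change the closure of the reachable set.

\begin{lemma}\label{avoid}
Assume \textup{(H1)--(H3)}. Let $0\le t\le T-1$, let $x\in D_t$, and let $N\subset\R^n$ be countable. Then
\[
\big\{X_{t,T}(x,\bu):\ \bu\in U^T,\ X_{t,s}(x,\bu)\notin N\text{ whenever } t<s\le T-1\big\}
\]
is dense in $R_{t,T}(x)$.
\end{lemma}

\begin{proof}
Write $R_s:=R_{t,s}(x)$, and define $Q_s\subset R_s$ by
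\[
Q_t:=\{x\},\qquad Q_{s+1}:=f_s(Q_s\times U)\setminus N\quad(t\le s\le T-2).
\]
We prove the following two assertions together, by induction on $s\in\{t,\dots,T-1\}$.
\begin{itemize}
\item[$(\mathrm I_s)$] If $h:\R^n\to\R$ is continuous and $h(Q_s)$ is countable, then $h$ is constant on $R_s$.
\item[$(\mathrm{II}_s)$] The set $Q_s$ is dense in $R_s$.
\end{itemize}
Both are trivial for $s=t$. Suppose that they hold for some $s\le T-2$, and let $h$ be continuous with $h(Q_{s+1})$ countable. The set
\[
C:=h\big(f_s(Q_s\times U)\big)\subset h(Q_{s+1})\cup h(N)
\]
is countable. For $q\in Q_s$, the set $h(f_s(q,U))$ is an interval by (H1) and (H2). It is contained in $C$, so it is a single point. Thus
\[
h\big(f_s(q,u)\big)=h\big(f_s(q,u_*)\big)\qquad\forall\,u\in U.
\]
By $(\mathrm{II}_s)$ and (H3), this identity extends to every $q\in R_s$. The continuous function $h(f_s(\cdot,u_*))$ maps $Q_s$ into $C$, so it is constant on $R_s$ by $(\mathrm I_s)$. Hence $h$ is constant on $f_s(R_s\times U)=R_{s+1}$, which proves $(\mathrm I_{s+1})$.

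Since $x\in D_t$, some coordinate function is nonconstant on $R_{s+1}$. Therefore $(\mathrm I_{s+1})$ forces $Q_{s+1}\ne\emptyset$. Applying $(\mathrm I_{s+1})$ to $h=\dist(\cdot,Q_{s+1})$, we find that this function vanishes on $R_{s+1}$. This is $(\mathrm{II}_{s+1})$.

The set in the statement equals $f_{T-1}(Q_{T-1}\times U)$. It is dense in $R_T$ by $(\mathrm{II}_{T-1})$ and (H3).
\end{proof}

The second lemma turns the avoidance of countable sets into injectivity. As noted in the introduction, selections that are one-to-one off a null set go back to \cite{M,GM}. We need several functions of the same selection to be one-to-one, and we give a direct proof.

\begin{lemma}\label{select}
Let $Z,\Gamma$ be standard Borel spaces, and let $\nu,\beta$ be probability measures on $Z$ and $\R^n$, respectively. Let $\pi:\Gamma\to Z$ and $g_0,\dots,g_{T-1}:\Gamma\to\R^n$ be Borel. Suppose that for every $z\in Z$ and every countable $N\subset\R^n$ there is $w\in\pi^{-1}(z)$ with $g_s(w)\notin N$ for all $s$.

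Then there are a Borel set $Z_0\subset Z$ with $\nu(Z_0)=1$ and a Borel map $\gamma:Z_0\to\Gamma$ with $\pi(\gamma(z))=z$ such that each $g_s\circ\gamma$ is injective and takes its values in a $\beta$-null Borel set.
\end{lemma}

\begin{proof}
By (K1), we can give $\Gamma$ a complete separable metric $\rho\le1$ that generates its Borel sets and makes $\pi$ and all the $g_s$ continuous.

\step{1}{Removing the flat parts of the fibers}
Fix $z\in Z$ and let $F:=\pi^{-1}(z)$. Call a subset of $F$ \textit{small} if it is contained in $\bigcup_s g_s^{-1}(N)$ for some countable $N$. A countable union of small sets is small, and $F$ is not small by hypothesis. Let $O_*$ be the union of all small relatively open subsets of $F$. It is small by the Lindel\"of property, so $F':=F\setminus O_*$ is nonempty.

If a relatively open set $O\subset F$ meets $F'$, then no $g_s$ is constant on $O\cap F'$. Otherwise $O\subset O_*\cup(O\cap F')$ would be small, and hence contained in $O_*$. By continuity of the $g_s$, any dense sequence $(w_i)_{i\ge1}$ in $F'$ therefore satisfies
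\begin{equation}\label{perfect}
\pi(w_i)=z\quad\forall i,\qquad\qquad \forall i,k,s\ \ \exists j:\quad \rho(w_i,w_j)<1/k\ \text{ and }\ g_s(w_j)\ne g_s(w_i).
\end{equation}
Condition \eqref{perfect} defines a Borel subset of $Z\times\Gamma^{\mathbb N}$, and we have shown that its projection is $Z$. By (K2), after deleting a Borel null set from $Z$, there are Borel maps $w_i:Z\to\Gamma$ such that $(w_i(z))_{i\ge1}$ satisfies \eqref{perfect} for every $z$. Let $K(z)$ be the closure of $\{w_i(z):i\ge1\}$. Since $\pi$ is continuous, $K(z)\subset\pi^{-1}(z)$.

\step{2}{A complete space of selections}
Let $\mathcal S$ be the set of Borel maps $\gamma:Z\to\Gamma$ with $\gamma(z)\in K(z)$ for all $z$, where maps that agree $\nu$-almost everywhere are identified. It contains $w_1$. It is complete for the metric $\int\rho(\gamma,\gamma')\,d\nu$, because a Cauchy sequence has a subsequence converging almost everywhere and the sets $K(z)$ are closed.

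For an index $s$ and a Borel set $A\subset Z$, define
\begin{equation}\label{Delta}
\Delta_{s,A}(\gamma):=\inf_h\Big\{\int_Z\big|\mathbf 1_A-h\circ g_s\circ\gamma\big|\,d\nu+\int_{\R^n}h\,d\beta\Big\},
\end{equation}
where $h$ ranges over the continuous functions $\R^n\to[0,1]$. For each such $h$, the expression in braces is continuous on $\mathcal S$ by dominated convergence. Thus $\Delta_{s,A}$ is upper semicontinuous. The infimum does not change if $h$ ranges over all Borel functions $\R^n\to[0,1]$, since these can be approximated by continuous ones in $L^1\big(\beta+(g_s\circ\gamma)_\#\nu\big)$.

\step{3}{Encoding one bit}
Let $\gamma\in\mathcal S$ and $\varepsilon\in(0,1)$. We construct $\gamma'\in\mathcal S$ such that
\begin{equation}\label{dense}
\rho\big(\gamma(z),\gamma'(z)\big)<\varepsilon\quad\forall z\in Z,\qquad\qquad\Delta_{s,A}(\gamma')<3\varepsilon.
\end{equation}
Consider
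\[
V(z):=\big\{g_s(w_i(z)):\ i\ge1,\ \rho(w_i(z),\gamma(z))<\varepsilon\big\}.
\]
This set is nonempty because $\gamma(z)\in K(z)$. It has no isolated points, by \eqref{perfect} and the continuity of $g_s$, so it is infinite. Partition $\R^n$ into half-open dyadic cubes of side $2^{-k}$, and let $n_k(z)\in\mathbb N\cup\{\infty\}$ be the number of cubes that meet $V(z)$. The functions $n_k$ are Borel and tend to infinity pointwise. We can therefore fix $k$ with $\int(1-\varepsilon)^{n_k}\,d\nu<\varepsilon$.

Keep each cube independently with probability $\varepsilon$, and let $E$ be the union of the cubes kept. By Fubini's theorem, the random quantity
\begin{equation}\label{random}
\beta(E)+\nu\{z:g_s(\gamma(z))\in E\}+\nu\{z:V(z)\cap E=\emptyset\}
\end{equation}
has mean $2\varepsilon+\int(1-\varepsilon)^{n_k}\,d\nu<3\varepsilon$. Fix a realization of $E$ for which \eqref{random} is less than $3\varepsilon$.

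If $z\in A$ and $V(z)\cap E\ne\emptyset$, put $\gamma'(z):=w_i(z)$, where $i$ is the least index with $\rho(w_i(z),\gamma(z))<\varepsilon$ and $g_s(w_i(z))\in E$. For all other $z$, put $\gamma'(z):=\gamma(z)$. Then $\gamma'\in\mathcal S$. For $\gamma'$ and $h=\mathbf 1_E$, the expression in braces in \eqref{Delta} is at most \eqref{random}. This proves \eqref{dense}.

\step{4}{Encoding all bits}
Let $\mathcal A$ be a countable family of Borel subsets of $Z$ that separates points and has $Z$ as a member. By Steps 2 and 3, the sets $\{\Delta_{s,A}<1/l\}$ are open and dense in $\mathcal S$ for all $s$, $A\in\mathcal A$ and $l\ge1$. Baire's theorem gives $\gamma\in\mathcal S$ with $\Delta_{s,A}(\gamma)=0$ for all $s$ and $A\in\mathcal A$.

For each pair $(s,A)$, choose functions $h_l$ for which the expression in braces in \eqref{Delta} is less than $2^{-l}$. Then $h_l\circ g_s\circ\gamma\to\mathbf 1_A$ $\nu$-almost everywhere, and $h_l\to0$ $\beta$-almost everywhere. Hence the Borel set $E_{s,A}:=\{y:h_l(y)\to1\}$ is $\beta$-null, and there is a Borel set $Z_0$ of full measure such that
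\[
z\in A\iff g_s(\gamma(z))\in E_{s,A}\qquad\text{for all } z\in Z_0,\ A\in\mathcal A\text{ and } s.
\]
Since $\mathcal A$ separates points, $g_s\circ\gamma$ is injective on $Z_0$. Its values on $Z_0$ lie in $E_{s,Z}$.
\end{proof}

\subsection{Proof of Proposition \ref{realize}}
For every $\varphi\in\Phi$, we have $x_s^\varphi\in R_{0,s}(x_0)$ for all $s$. In particular, $x^\varphi_{\tau(x_0)}=b(x_0)$. Running the closed-loop system from that time shows that
\begin{equation}\label{factor}
\text{on the event }\{\tau(x_0)\le t\},\text{ the state } x_t^\varphi\text{ is a Borel function of }\kappa(x_0).
\end{equation}
Taking $t=T$ proves (a). For (b), write $\xi=a(\kappa(x_0))$ with $a$ Borel.

\step{1}{Choice of trajectories}
Let $Z:=\{(t,x):0\le t\le T-1,\ x\in D_t\}$. By \eqref{restart}, $\kappa$ takes its values in $Z$. Let $\nu$ be the law of $\kappa(x_0)$ and $\beta$ the law of $b(x_0)$. Let $\Gamma$ be the Borel set of all $(t,x,\bu,\theta)\in Z\times U^T\times\R^n$ such that
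\begin{equation}\label{Gamma}
|X_{t,T}(x,\bu)-a(t,x)|^2<\dist\big(a(t,x),R_{t,T}(x)\big)^2+\varepsilon.
\end{equation}
Let $\pi:\Gamma\to Z$ be the projection and, for $0\le s\le T-1$, put
\[
g_s(t,x,\bu,\theta):=\begin{cases}X_{t,s}(x,\bu)&\text{if } s>t,\\ \theta&\text{if } s\le t.\end{cases}
\]
The variable $\theta$ serves only to make the indices $s\le t$ harmless.

Condition \eqref{Gamma} requires $X_{t,T}(x,\bu)$ to lie in an open ball that meets $R_{t,T}(x)$. Given $(t,x)\in Z$ and a countable set $N$, Lemma \ref{avoid} provides $\bu$ satisfying \eqref{Gamma} with $X_{t,s}(x,\bu)\notin N$ for $t<s\le T-1$. Taking also $\theta\notin N$, we see that Lemma \ref{select} applies. Let $Z_0$ and $\gamma$ be as in its conclusion, and let $\bu(z)=(u_0(z),\dots,u_{T-1}(z))$ be the control component of $\gamma(z)$. For each $s$, the map
\[
e_s(z):=X_{t,s}(x,\bu(z)),\qquad\text{defined for } z=(t,x)\in Z_0\text{ with } t<s,
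\]
is Borel and injective. By (K3), its range $E_s$ and its inverse are Borel. Moreover, $\beta(E_s)=0$.

\step{2}{Construction of the policy}
Define $\varphi\in\Phi$ by
\[
\varphi_s(y):=\begin{cases}
u_s\big(e_s^{-1}(y)\big)&\text{if } y\in E_s,\\
u_s\big((s,y)\big)&\text{if } y\notin E_s\text{ and }(s,y)\in Z_0,\\
u_*&\text{otherwise}.
\end{cases}
\]
Almost surely, $\kappa(x_0)\in Z_0$ and $b(x_0)\notin\bigcup_sE_s$. Fix such an outcome and write $z=(t,x)=\kappa(x_0)$. Whatever controls are applied before time $t$, we have $x_t^\varphi=x$. The second line of the definition gives $\varphi_t(x)=u_t(z)$, so $x_{t+1}^\varphi=X_{t,t+1}(x,\bu(z))$.

Suppose that $t<s\le T-1$ and $x_s^\varphi=X_{t,s}(x,\bu(z))$. Then $x_s^\varphi=e_s(z)\in E_s$, and the first line gives $\varphi_s(x_s^\varphi)=u_s(z)$. By induction, $x_T^\varphi=X_{t,T}(x,\bu(z))$. Since $R_{t,T}(x)=R(x_0)$ by \eqref{restart}, assertion (b) follows from \eqref{Gamma}.\qed

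\subsection{Proof of Theorem \ref{main}}
Let $\varphi\in\Phi$. By Proposition \ref{realize}(a), $x_T^\varphi-\bt$ is a Borel function of $\kappa(x_0)$. If $x_T^\varphi$ is square integrable, then $x_T^\varphi-\bt$ is orthogonal to $\tg(x_0)-\bt$, and
\begin{equation}\label{pyth}
\J(\varphi)=\frac12\,\E|\tg(x_0)-\bt|^2+\frac12\,\E|x_T^\varphi-\bt|^2.
\end{equation}
If it is not, both sides of \eqref{pyth} are infinite. Since $x_T^\varphi\in R(x_0)$, we also have
\begin{equation}\label{lower}
|x_T^\varphi-\bt|\ge\dist\big(\bt,R(x_0)\big).
\end{equation}
This gives the inequality $\ge$ in \eqref{value}. The opposite inequality follows from \eqref{pyth} and Proposition \ref{realize}(b), applied with $\xi=\bt$ and arbitrary $\varepsilon>0$.

If $\J(\hat\varphi)<\infty$, we may subtract \eqref{value} from \eqref{pyth} to obtain
\[
\J(\hat\varphi)-\inf_\Phi\J=\frac12\,\E\Big[|x_T^{\hat\varphi}-\bt|^2-\dist\big(\bt,R(x_0)\big)^2\Big].
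\]
The integrand is nonnegative by \eqref{lower}, and it vanishes exactly when \eqref{global} holds. This proves (b).\qed

\subsection{Proof of Corollary \ref{pmp}}
Fix an outcome, put $\hat\bu:=(\hat u_0,\dots,\hat u_{T-1})$, and consider
\[
c(\bu):=\tfrac12|X_{0,T}(x_0,\bu)-\bt|^2,\qquad c_t(y):=\tfrac12|X_{t+1,T}(y,\hat\bu)-\bt|^2.
\]
The chain rule gives $\nabla c_t(\hat x_{t+1})=P_{t+1}$ and $\nabla_{u_t}c(\hat\bu)=B_t^\top P_{t+1}$. If $\hat\varphi$ is optimal, then \eqref{global} shows that, almost surely, $\hat\bu$ minimizes $c$ over $U^T$. Consequently $\hat x_{t+1}$ minimizes $c_t$ over $f_t(\hat x_t,U)$. Fermat's rule yields \eqref{pmp1} and \eqref{pmp2}.

If $U$ is convex and the dynamics are affine, then $c$ is a convex function on the convex set $U^T$. The inclusions \eqref{pmp1} then imply that $\hat\bu$ minimizes $c$. This is \eqref{global}, and Theorem \ref{main}(b) applies.\qed

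\subsection{Proof of Corollary \ref{cond}}
Fix $0\le t\le T-1$ and set $y_t:=\E[\tg(x_0)\,|\,\hat x_t]$. Since $\hat x_T$ is square integrable and is a Borel function of $\hat x_t$,
\[
p_{t+1}=M_{t+1}^\top\cdots M_{T-1}^\top(\hat x_T-y_t).
\]
For $t=T-1$, this is the stated formula for $p_T$.

\step{1}{Conditioning the global inequality}
We claim that, almost surely on $\{\hat x_t\in D_t\}$,
\begin{equation}\label{condglobal}
|\hat x_T-y_t|\le|X_{t,T}(\hat x_t,\bu)-y_t|\qquad\forall\,\bu\in U^T.
\end{equation}
Since $R_{t,s}(\hat x_t)\subset R_{0,s}(x_0)$, the relation $\hat x_t\in D_t$ implies $\tau(x_0)\le t$. By \eqref{factor}, for every Borel set $C\subset D_t$ the event $\{\hat x_t\in C\}$ belongs to the $\sigma$-algebra generated by $\kappa(x_0)$. The vectors $\tg(x_0)$ and $\bt$ have the same integral over each such event. Hence $y_t=\E[\bt\,|\,\hat x_t]$ almost surely on $\{\hat x_t\in D_t\}$.

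For fixed $\bu$, the vector $\eta:=X_{t,T}(\hat x_t,\bu)$ lies in $R(x_0)$. Thus \eqref{global} gives
\[
2\langle\bt,\eta-\hat x_T\rangle\le|\eta|^2-|\hat x_T|^2\quad\text{almost surely}.
\]
Both $\eta$ and $\hat x_T$ are Borel functions of $\hat x_t$. Conditioning on $\hat x_t$ on each of the events $\{|\eta|+|\hat x_T|\le k\}$, we may replace $\bt$ by $\E[\bt\,|\,\hat x_t]$ in this inequality. This proves the inequality in \eqref{condglobal} for the given $\bu$. It then holds simultaneously on a countable dense subset of $U^T$, and on all of $U^T$ by continuity.

\step{2}{The inclusion}
Fix an outcome outside the exceptional null set. Let $G$ map a state at time $t+1$ to the resulting state at time $T$. In case (i) we use the fixed controls $\hat u_{t+1},\dots,\hat u_{T-1}$, and in case (ii) the feedbacks $\hat\varphi_{t+1},\dots,\hat\varphi_{T-1}$. In both cases $G(\hat x_{t+1})=\hat x_T$, and the Jacobian of $G$ at $\hat x_{t+1}$ is $M_{T-1}\cdots M_{t+1}$. Therefore
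\[
c(u):=\tfrac12\big|G\big(f_t(\hat x_t,u)\big)-y_t\big|^2
\]
satisfies $\nabla c(\hat u_t)=B_t^\top p_{t+1}$.

If $\hat x_t\in D_t$, then $\hat u_t$ minimizes $c$ over $U$ by \eqref{condglobal}, because $G(f_t(\hat x_t,u))\in R_{t,T}(\hat x_t)$ for $u\in U$. If $\hat x_t\notin D_t$, then $R_{t,s}(\hat x_t)$ is a singleton for some $s>t$. The state at time $s$, and with it the terminal state, is then independent of $u\in U$, so $c$ is constant on $U$. In either situation $\hat u_t$ is a minimizer, and Fermat's rule gives \eqref{cond2}.

\step{3}{The adjoint equation}
Let $t\ge1$. The matrices $M_t,\dots,M_{T-1}$ are Borel functions of $\hat x_t$, which is a Borel function of $\hat x_{t-1}$. The tower property gives $\E[p_t\,|\,\hat x_t]=M_t^\top p_{t+1}$, and this is \eqref{cond1} in case (i). In case (ii), Step 2 shows that $c\circ\hat\varphi_t$ attains its minimum over $\R^n$ at $\hat x_t$. Its gradient there is $\frac{\partial\hat\varphi_t}{\partial x}(\hat x_t)^\top B_t^\top p_{t+1}$, which must vanish. Hence $M_t^\top p_{t+1}=A_t^\top p_{t+1}$.\qed

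\subsection{Proof of Proposition \ref{smooth}}
The growth condition gives $\|X_{0,T}(x_0,\bu_*)\|<\infty$, so the value is finite. Let $\varphi\in\Phi$ have finite cost. It suffices to approximate $x_T^\varphi$ in the norm $\|\cdot\|$ by terminal states of policies in $\Phi^\infty$.

\step{1}{Bounded controls}
The sets $U_k:=\{u\in U:|u-u_*|\le k\}$ are convex. Let $R^k$ and $\kappa_k$ be defined like $R$ and $\kappa$, with $U_k$ in place of $U$. At every time, the reachable sets for $U_k$ increase to the reachable set for $U$. Hence, for each $x$, we have $\kappa_k(x)=\kappa(x)$ for all large $k$.

Let $\varepsilon>0$. By Proposition \ref{realize}(a) and truncation, there is a bounded Borel map $a:\{0,\dots,T-1\}\times\R^n\to\R^n$ such that $\xi:=a(\kappa(x_0))$ satisfies $\|\xi-x_T^\varphi\|<\varepsilon$. Put $\xi_k:=a(\kappa_k(x_0))$. For every outcome, $\xi_k=\xi$ for large $k$, and
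\[
\dist\big(\xi_k,R^k(x_0)\big)\longrightarrow\dist\big(\xi,R(x_0)\big)\le|\xi-x_T^\varphi|.
\]
These distances are bounded by $\sup|a|+|X_{0,T}(x_0,\bu_*)|$. By dominated convergence, we can fix $k$ with $\|\xi_k-\xi\|<\varepsilon$ and $\|\dist(\xi_k,R^k(x_0))\|<\varepsilon$. Proposition \ref{realize}(b), applied with the control set $U_k$, gives a $U_k$-valued policy $\psi$ with $\|x_T^\psi-\xi_k\|<2\varepsilon$. Thus $\|x_T^\psi-x_T^\varphi\|<4\varepsilon$.

\step{2}{Smoothing backward in time}
We modify $\psi_t$ for $t=T-1,\dots,0$ in turn. Suppose that the components with index larger than $t$ are already smooth and $U_k$-valued. In measure with respect to the law of $x_t^\psi$, the map $\psi_t$ is a limit of simple functions with values $v_i\in U_k$. By inner regularity, it is also a limit of finite sums
\[
u_*+\sum_i\zeta_i(\cdot)\,(v_i-u_*),
\]
where the functions $\zeta_i:\R^n\to[0,1]$ are smooth and have disjoint compact supports. These sums take values in $U_k$ by convexity, and a sequence of them converges to $\psi_t$ almost everywhere.

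Substituting the members of this sequence for $\psi_t$ leaves the states up to time $t$ unchanged. The resulting terminal states converge almost surely to $x_T^\psi$, since the dynamics and the later feedbacks are continuous. They are bounded by a fixed multiple of $1+|x_0|$, so they also converge in $\|\cdot\|$. Each of the $T$ substitutions can therefore be made with an error less than $\varepsilon/T$. We obtain a policy in $\Phi^\infty$ whose terminal state is within $5\varepsilon$ of $x_T^\varphi$.\qed

\end{document}
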